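# Pointwise Tracking Under Every Convex Loss: Bounded Classes Must Be Lipschitz Apart From One Monotone Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective regressor may abstain, but wherever it predicts it should be close to the best regressor in its class. We determine which pointwise closed classes of $[0,1]$-valued functions allow this under every convex Lipschitz loss, with arbitrarily high coverage and a distribution-free sample size. They are exactly the convex classes whose members, after one common change of variables, are Lipschitz on a compact metric space and nondecreasing in a single additional coordinate. The required accuracy is $\epsilon$ plus an allowance for flat parts of the loss, which is zero for the squared loss and $\gamma$ for the squared $\gamma$-insensitive loss. For least squares alone, the same structure is necessary and sufficient among convex classes that are symmetric, are lattices, are closed under clipping, or are generated by classifiers. An example shows that some such hypothesis is needed. The main tool is a version of Dilworth's theorem for quasi-metrics.

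## 1 Introduction

Suppose that $m$ examples are drawn from an unknown distribution, and let $f^*$ minimize the risk within a class $\mathcal F$. Classical learning theory shows how to approach the risk of $f^*$. El-Yaniv and Wiener [1] asked for more: a predictor that may reject a small part of the domain, and that is within $\epsilon$ of $f^*(x)$ at *every* point it accepts. They achieved this for the squared loss and a convex class, assuming a risk bound and a finite disagreement coefficient. They also proposed extending the theory to other classes and other convex losses, naming the insensitive loss.

This paper asks how far that program can go. Two simple mechanisms let data constrain a regressor at an unseen point. One is equicontinuity, which ties the point to its neighbors. The other is monotonicity along a line, which traps the value between the values on either side. They combine in classes of the form
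$$f(x)=\varphi_f\big(u(x),t(x)\big),\qquad f\in\mathcal F, \tag{1}$$
where $u$ maps into a compact metric space, $t$ maps into a linearly ordered set, and every $\varphi_f$ is 1-Lipschitz in its first argument and nondecreasing in its second.

We prove that nothing else works for all losses. Let $\mathcal F$ be a pointwise closed class of $[0,1]$-valued functions on an arbitrary set. Then $\mathcal F$ admits distribution-free tracking under every convex Lipschitz loss, at the accuracy specified in Definition 2.2, if and only if it is convex and has the form (1). The domain comes with no metric and no order. Both are constructed from the existence of the learners.

Section 3 shows that a variant of the strategy of [1] succeeds for every convex class of finite *width*. Section 4 shows that finite width is equivalent to (1). Section 5 proves that convexity and finite width are necessary, and gives the classification (Theorem 5.5). It also shows that the same classes are the convex ones in which a bounded number of models can reproduce the range of predictions of any set of models. Section 6 treats the squared loss alone. There the classification holds for four broad families of convex classes (Theorem 6.1), but not for all convex classes (Proposition 6.2).

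***Related work.*** The reject option goes back to Chow [2], and pointwise guarantees for classification were developed in [3]. Gelbhart and El-Yaniv [4] proved that fast rejection rates in agnostic classification are equivalent to a polylogarithmic disagreement coefficient. Hanneke and Yang [5] identified the worst-case disagreement coefficient with the star number. Real-valued versions of both quantities were introduced by Foster et al. [6] and used for learning with abstention in [7]. These works control learning by a numerical parameter. To our knowledge, no earlier result gives a representation of the trackable classes themselves.

Several ingredients have precedents. Our fans are variants of the stars of [5, 6], and the lower bound they give follows the usual argument. Li et al. [8] used Ramsey's theorem to extract stars or thresholds from binary classes. Trapping a value between ordered neighbors underlies confidence bands for monotone curves [9]. The use of non-unique projections to show that convexity is necessary comes from Lee, Bartlett and Williamson [10]. Our extension of Dilworth's theorem [11] uses a digraph coloring theorem of Harutyunyan, Le, Newman and Thomassé [12], and a block argument in the style of McGuinness [13].

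## 2 Trackable classes and other preliminary definitions

Throughout, $\mathcal F\subseteq[0,1]^{\mathcal X}$ is nonempty and *closed* in the product topology, and hence compact. A *loss* is a bounded function $\ell:[0,1]\times\mathcal Y\to\mathbb R$ that is convex and Lipschitz in its first argument, with a Lipschitz constant independent of the label. For a distribution $P$ on $\mathcal X\times\mathcal Y$ with marginal $\mu$, the risk is $R(f)=\mathbf E\,\ell(f(x),y)$. Its empirical version on an i.i.d. sample $S_m$ is $\hat R(f)$. No relation between the labels and $\mathcal F$ is assumed.

As usual, we consider distributions for which a risk minimizer exists and the sets and suprema we use are measurable. All impossibility results use only finitely supported distributions, for which this is automatic.

A *selective regressor* is a pair $(h,g)$ with $h:\mathcal X\to[0,1]$ and $g:\mathcal X\to\{0,1\}$. It predicts $h(x)$ if $g(x)=1$ and rejects $x$ otherwise. Its *coverage* is $\Phi(h,g)=\mu\{g=1\}$.

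When the loss has a flat part, optimal predictions need not be unique, so the target accuracy must allow for this.

**Definition 2.1 (flatness).** Let
$$J_y(a,b)=\tfrac12\ell(a,y)+\tfrac12\ell(b,y)-\ell\big(\tfrac{a+b}2,y\big)\ge0 .$$
For $\tau>0$ put $\kappa_\tau(\ell)=\sup\{|a-b|: J_y(a,b)<\tau\text{ for some }y\}$. The *flatness* of $\ell$ is $\kappa(\ell)=\inf_{\tau>0}\kappa_\tau(\ell)$.

The main examples are the squared insensitive losses
$$\ell_\gamma(a,y)=(|a-y|-\gamma)_+^2,\qquad 0\le\gamma<\tfrac12,$$
with labels in a bounded interval containing $[0,1]$. The squared loss is $\ell_0$.

We have $\kappa(\ell_\gamma)=2\gamma$. The loss is constant on an interval of length $2\gamma$. If $b-a\ge2\gamma+\epsilon$, then its second derivative equals 2 on a segment of length $\epsilon/2$ at one end of $[a,b]$, which gives $J_y(a,b)\ge\epsilon^2/8$.

**Definition 2.2 (trackability).** $\mathcal F$ is *trackable under $\ell$* if for all $\epsilon,\alpha,\delta\in(0,1)$ there are a sample size $m$ and a possibly randomized learner with the following property. For every $P$, with probability at least $1-\delta$, the output satisfies $\Phi(h,g)\ge1-\alpha$ and
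$$|h(x)-f^*(x)|\le\tfrac12\kappa(\ell)+\epsilon$$
for every risk minimizer $f^*$ and every $x$ with $g(x)=1$.

For the squared loss this is the $\epsilon$-pointwise optimality of [1], with $h$ not required to lie in $\mathcal F$. For $\ell_\gamma$ the allowance $\gamma$ is needed even by the class of constants: if $y\equiv\frac12$, every constant in $[\frac12-\gamma,\frac12+\gamma]$ is optimal.

**Definition 2.3 (Lipschitz–monotone class).** $\mathcal F$ is *Lipschitz–monotone* if $\mathcal X$ carries a linear order $\preceq$ and a totally bounded pseudometric $\rho$ such that
$$f(x)\le f(x')+\rho(x,x')\qquad\text{for all }f\in\mathcal F\text{ and all }x\preceq x'. \tag{2}$$

This is equivalent to (1). Given (1), let $\rho$ be the distance between the values of $u$, and order the points by $t$, breaking ties arbitrarily. Given (2), let $u$ be the natural map into the metric completion of $(\mathcal X,\rho)$, let $t$ be the identity, and put $\varphi_f(v,t)=\sup_{x\preceq t}\{f(x)-\rho(u(x),v)\}$.

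**Definition 2.4 (width).** Let
$$d(x,x')=\sup_{f\in\mathcal F}\,(f(x)-f(x'))_+ .$$
Two points are *$\eta$-incomparable* if $d(x,x')>\eta$ and $d(x',x)>\eta$. An *$\eta$-antichain* is a set of pairwise $\eta$-incomparable points. Let $w(\eta)$ be the supremum of the sizes of $\eta$-antichains. The class has *finite width* if $w(\eta)<\infty$ for every $\eta>0$.

The function $d$ is a *quasi-metric*: it is nonnegative, vanishes on the diagonal and obeys the triangle inequality, but it need not be symmetric.

Finally, for nonempty $G\subseteq\mathcal F$, define the envelopes $U_G(x)=\sup_{f\in G}f(x)$ and $L_G(x)=\inf_{f\in G}f(x)$.

## 3 Pointwise tracking with finite width

In this section $\mathcal F$ has finite width, $1/\eta$ is always a positive integer, and $w=w(\eta)$. We rescale the loss and subtract $\ell(0,y)$, so that $\ell$ is 1-Lipschitz and $|\ell|\le1$. This changes neither the minimizers nor the flatness.

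The strategy below is that of [1], with an additive risk bound and with the midpoint of the band as its prediction.

---

**Strategy 1** Tracking under a convex loss

**Input:** $S_m,\mathcal F,\ell,\epsilon,\delta$

**Output:** A selective regressor $(h,g)$

1. Let $\sigma$ be the bound of Lemma 3.3.
2. Set $G=\{f\in\mathcal F:\hat R(f)\le\min_{\mathcal F}\hat R+2\sigma\}$.
3. Set $h=(U_G+L_G)/2$.
4. Set $g(x)=1$ if and only if $U_G(x)-L_G(x)\le\kappa(\ell)+2\epsilon$.

---

**Lemma 3.1.** *If $\mu(A)>0$, then some $z\in A$ satisfies*
$$\mu\{x\in A:d(z,x)\le\eta\}\ge\frac{\mu(A)}{2w}.$$
*The same statement holds with $d(x,z)$ in place of $d(z,x)$.*

*Proof.* Draw $n$ independent points from $\mu(\cdot\mid A)$, and join two indices unless their points are $\eta$-incomparable. This graph has independence number at most $w$. By Turán's theorem it has at least $n(n/w-1)/2$ edges.

Take expectations and let $n\to\infty$. Two independent points $z,x$ are then joined with probability at least $1/w$. By symmetry, each of the events $d(z,x)\le\eta$ and $d(x,z)\le\eta$ has probability at least $1/(2w)$. Fubini's theorem gives the required $z$. $\square$

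The next lemma says that a single function comes close to an envelope on a fixed fraction of any set.

**Lemma 3.2.** *For every nonempty $G\subseteq\mathcal F$ and every set $A$, some $f\in G$ satisfies*
$$\mu\{x\in A:f(x)\ge U_G(x)-3\eta\}\ge\frac{\eta}{2w}\,\mu(A).$$
*The same statement holds for the inequality $f(x)\le L_G(x)+3\eta$.*

*Proof.* Assume $\mu(A)>0$. Choose $A'\subseteq A$ of mass at least $\eta\mu(A)$ on which $U_G$ varies by at most $\eta$. Take $z\in A'$ from Lemma 3.1, and $f\in G$ with $f(z)\ge U_G(z)-\eta$. Every $x\in A'$ with $d(z,x)\le\eta$ satisfies
$$f(x)\ge f(z)-\eta\ge U_G(z)-2\eta\ge U_G(x)-3\eta .$$
The lower envelope is handled symmetrically. $\square$

No separate capacity assumption is needed, because finite width implies a risk bound.

**Lemma 3.3.** *With probability at least $1-\delta$, we have $\sup_{f\in\mathcal F}|R(f)-\hat R(f)|\le\sigma$, where*
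$$\sigma=\inf_\eta\left\{2\eta+2\sqrt{\frac{2(2w(\eta)\ln m+1)\ln(m+1)}{\eta m}}\right\}+\sqrt{\frac{2\ln(2/\delta)}m}.$$
*In particular, $\sigma\to0$ as $m\to\infty$.*

*Proof.* Fix the sample points, $\eta$, and $f\in\mathcal F$. Partition the sample points into sets $A_j$, $0\le j<1/\eta$, with $j\eta\le f\le(j+1)\eta$ on $A_j$.

Apply Lemma 3.1 repeatedly, with the empirical measure, to the part of $A_j$ not yet covered. After at most $2w\ln m+1$ steps we have a set $Z_j\subseteq A_j$ such that every $x\in A_j$ has $d(z,x)\le\eta$ for some $z\in Z_j$. On the sample define
$$\tilde f(x)=\max\{j\eta: d(z,x)\le\eta\text{ for some }z\in Z_j\}.$$
Then $\tilde f\ge f-\eta$. Also $\tilde f\le f+\eta$, because $z\in Z_j$ and $d(z,x)\le\eta$ imply $f(x)\ge j\eta-\eta$.

The sets $Z_j$ determine $\tilde f$. Hence $\mathcal F$ has a uniform $\eta$-cover on the sample of size $N\le(m+1)^{(2w\ln m+1)/\eta}$. By Massart's lemma, its Rademacher complexity is at most $\eta+\sqrt{2\ln N/m}$.

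By symmetrization and contraction [14, Chapter 26], each one-sided uniform deviation of the risk has expectation at most twice this quantity. McDiarmid's inequality, applied to each side, gives the last term of $\sigma$. $\square$

The coverage bound uses a local version of flatness,
$$\kappa_\tau(x)=\sup\{|a-b|:\mathbf E[J_y(a,b)\mid x]<\tau\}\le\kappa_\tau(\ell).$$

**Theorem 3.4.** *Let $\mathcal F$ be convex and of finite width, and let $G$ be the set in Strategy 1. With probability at least $1-\delta$, every risk minimizer belongs to $G$, and for all $\eta$ and all $\tau>0$,*
$$\mu\{x:U_G(x)-L_G(x)>\kappa_\tau(x)+6\eta\}\le\frac{16\,w(\eta)^2\,\sigma}{\eta^2\tau}. \tag{3}$$
*Consequently, $\mathcal F$ is trackable under every loss.*

*Proof.* Work on the event of Lemma 3.3. Every minimizer $f^*$ lies in $G$, and every $f\in G$ has $R(f)\le R(f^*)+4\sigma$. For $f,f'\in G$ the midpoint belongs to $\mathcal F$, so
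$$\mathbf E\,J_y(f(x),f'(x))=\tfrac12R(f)+\tfrac12R(f')-R\big(\tfrac{f+f'}2\big)\le4\sigma. \tag{4}$$
By Markov's inequality, $\mu\{x:|f(x)-f'(x)|>\kappa_\tau(x)\}\le4\sigma/\tau$.

Let $A$ be the set in (3). Apply Lemma 3.2 to $A$ and the upper envelope, and then to the resulting subset and the lower envelope. This gives $f,f'\in G$ and a subset of $A$, of mass at least $(\eta/2w)^2\mu(A)$, on which
$$f(x)-f'(x)\ge U_G(x)-L_G(x)-6\eta>\kappa_\tau(x).$$
Comparing the two mass bounds proves (3).

Since $L_G\le f^*\le U_G$, every accepted prediction is within $\kappa(\ell)/2+\epsilon$ of every minimizer. Choose $\tau$ with $\kappa_\tau(\ell)\le\kappa(\ell)+\epsilon$, and choose $\eta\le\epsilon/6$. Then (3) bounds the rejected mass by a quantity that tends to zero independently of $P$. $\square$

**Remark 3.1.** Bound (3) is informative even when $\kappa(\ell)$ is large. Under the absolute loss, if the conditional label density is at least $c$ on $[0,1]$, then $\kappa_\tau(x)\le2\sqrt{\tau/c}$. The band then becomes arbitrarily narrow outside an arbitrarily small set.

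**Remark 3.2.** The same double use of Lemma 3.2 verifies the disagreement hypothesis of [1] for every distribution. Let $G$ be a ball of radius $r$ in $\mathcal F$ for the $L_2(\mu)$ distance, let $\Delta=\mu\{U_G-L_G\ge\epsilon\}$, and let $\eta\le\epsilon/12$. Then $(\eta/2w)^2\Delta\,(\epsilon/2)^2\le4r^2$. Since $\Delta\le\sqrt\Delta$, the $\epsilon$-disagreement coefficient is at most $8w(\eta)/(\eta\epsilon)$.

In practice, the envelopes of a set of plausible models are often replaced by those of a small ensemble. The next definition says when a suitable ensemble always exists.

**Definition 3.5 (small ensembles).** $\mathcal F$ has *small ensembles* if for all $\epsilon,\alpha>0$ there is $N$ with the following property. For every $\mu$ and every nonempty $G\subseteq\mathcal F$, some nonempty $G'\subseteq G$ of size at most $N$ satisfies $U_{G'}\ge U_G-\epsilon$ and $L_{G'}\le L_G+\epsilon$ outside a set of mass at most $\alpha$.

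**Corollary 3.6.** *A class of finite width has small ensembles.*

*Proof.* Take $\eta\le\epsilon/3$, and assume $\alpha<1$. Apply Lemma 3.2 repeatedly to the set on which the upper envelope has not yet been approached. After $\lceil(2w/\eta)\ln(2/\alpha)\rceil$ steps, this set has mass at most $\alpha/2$. Do the same for the lower envelope. $\square$

## 4 From finite width to a single monotone coordinate

Call a set an *$a$-chain* if it has a linear order in which $d(x,x')\le a$ whenever $x$ precedes $x'$. Along an $a$-chain, every member of $\mathcal F$ is nondecreasing up to an error $a$.

Dilworth's theorem partitions a partial order of width $w$ into $w$ chains. It does not apply here, because the relation $d\le\eta$ is not transitive and its errors accumulate along paths. We show that the total error can nevertheless be kept to $6\eta$, whatever the width and the number of points. We use the following published result.

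**Lemma 4.1** ([12], Theorem 1.7 of the arXiv version). *Let $D$ be a finite digraph with no directed cycle of length at most three. Suppose that its underlying graph has independence number at most $w$. Then its vertices can be partitioned into at most $35^{w-1}w!$ sets, each inducing an acyclic digraph.*

**Theorem 4.2 (Dilworth's theorem for quasi-metrics).** *Let $d$ be a quasi-metric on a finite set $Z$ whose $\eta$-antichains have size at most $w$. Then $Z$ can be partitioned into at most $k(w)=140^w\,w!$ sets, each of which is a $6\eta$-chain.*

*Proof.* **Step 1: removing cycles.** Put $\bar d(x,x')=\max\{d(x,x'),d(x',x)\}$. Let $N\subseteq Z$ be a maximal set whose distinct points satisfy $\bar d>2\eta$. For distinct $x,x'\in N$, draw an arc $x\to x'$ if $d(x,x')\le\eta$.

Two vertices on a directed cycle of length two or three would have $\bar d\le2\eta$, so there is no such cycle. Independent sets are $\eta$-antichains. Lemma 4.1 therefore partitions $N$ into at most $35^{w-1}w!$ acyclic sets.

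Fix one of these sets, $A$, and order it so that all arcs point forward. Then
$$x<x'\ \Longrightarrow\ d(x',x)>\eta. \tag{5}$$

**Step 2: coloring an acyclic set.** Let $H$ be the graph on $A$ in which $x<x'$ are adjacent when $d(x,x')>2\eta$. Every independent set of $H$ is a $2\eta$-chain.

If $x<z<x'$ and $xx'$ is an edge, the triangle inequality gives $d(x,z)>\eta$ or $d(z,x')>\eta$. Together with (5), this shows that
$$z\text{ is $\eta$-incomparable with $x$ or with $x'$.} \tag{6}$$

Put $c_0=0$ and $c_j=4c_{j-1}+2$, so that $c_j<4^j$. We claim that if $W\subseteq A$ has no $\eta$-antichain of size greater than $j$, then $H[W]$ has chromatic number at most $c_j$. For $j=0$ the set $W$ is empty.

Let $j\ge1$. Scan $W$ in increasing order and cut it into consecutive blocks $W_1,W_2,\dots$, closing a block as soon as its chromatic number reaches $2c_{j-1}+1$. Every block except possibly the last has exactly this chromatic number.

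Suppose that an edge joins $x\in W_i$ to $x'\in W_{i'}$, where $i'\ge i+2$. By (6), $W_{i+1}$ is the union of its points incomparable with $x$ and its points incomparable with $x'$. Neither set contains an antichain of size $j$, since $x$ or $x'$ would extend it. By induction, $W_{i+1}$ can be colored with $2c_{j-1}$ colors, a contradiction.

Thus edges occur only within blocks and between consecutive blocks. Use one palette of $2c_{j-1}+1$ colors for the odd blocks and another for the even blocks. This proves the claim. It follows that $N$ can be partitioned into at most $35^{w-1}w!\,4^w\le k(w)$ sets that are $2\eta$-chains.

**Step 3: restoring the other points.** By maximality of $N$, every $x\in Z$ has a representative $\pi(x)\in N$ with $\bar d(x,\pi(x))\le2\eta$. Assign $x$ to the chain of $\pi(x)$. Order the points of each enlarged chain by their representatives, breaking ties arbitrarily. If $x$ precedes $x'$, then
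$$d(x,x')\le d(x,\pi(x))+d(\pi(x),\pi(x'))+d(\pi(x'),x')\le6\eta. \qquad\square$$

Theorem 4.2 gives different chains, with unrelated orders, at different scales. The next lemma lets us combine them.

**Lemma 4.3 (merging).** *Let $C$ be a finite $a$-chain. Suppose that $C$ is partitioned into parts, each with its own order that makes it a $b$-chain. Then some order on $C$ extends the orders of all the parts and makes $C$ an $(a+b)$-chain.*

*Proof.* List the points of $C$ one at a time. At each step, consider the first unlisted point of every part. Among these, list the one that comes earliest in the $a$-chain order of $C$. The resulting order extends the order of each part.

Suppose that $x$ is listed before $x'$. Let $z$ be the first unlisted point in the part of $x'$ at the step when $x$ is chosen. Then $d(x,z)\le a$ and $d(z,x')\le b$. $\square$

**Theorem 4.4.** *$\mathcal F$ has finite width if and only if it is Lipschitz–monotone.*

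*Proof.* Suppose that (2) holds. Cover $\mathcal X$ by finitely many sets of $\rho$-diameter at most $\eta$. Each contains at most one point of any $\eta$-antichain, so $w(\eta)<\infty$.

Conversely, assume finite width, and put $k_n=k(w(2^{-n}/6))$ for $n\ge1$. Given colorings $\chi_n:\mathcal X\to\{1,\dots,k_n\}$, define an *$n$-cell* to be a class of points on which $\chi_1,\dots,\chi_n$ take prescribed values. The only 0-cell is the whole set. We seek colorings and one linear order such that, for all $n\ge0$,
$$x\preceq x'\text{ and $x,x'$ lie in the same $n$-cell}\ \Longrightarrow\ d(x,x')\le2^{1-n}. \tag{7}$$

First restrict to a finite subset of $\mathcal X$ and to $n\le M$. By Theorem 4.2, choose $\chi_n$ so that its color classes are $2^{-n}$-chains. Every $n$-cell is then a $2^{-n}$-chain. This includes $n=0$, because $d\le1$.

Give each $M$-cell a $2^{-M}$-chain order. For $n=M-1,\dots,0$, merge the orders of the $(n+1)$-cells inside each $n$-cell, using Lemma 4.3 with $a=b=2^{-n}$. This orders each $n$-cell as a $2^{1-n}$-chain. Merging preserves the orders already built, so the final order satisfies (7) for all $n\le M$.

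To pass to all of $\mathcal X$, regard a binary relation together with a sequence of colorings as a point of the compact space
$$\{0,1\}^{\mathcal X\times\mathcal X}\times\prod_{n\ge1}\{1,\dots,k_n\}^{\mathcal X}.$$
Each instance of (7), and each instance of an axiom of linear orders, is a closed condition on finitely many coordinates. We have shown that any finitely many of these conditions can be met. By compactness, they can all be met.

Finally, put
$$\rho(x,x')=\inf\{2^{1-n}:x,x'\text{ lie in the same $n$-cell}\}.$$
The cells are nested, so $\rho$ is a pseudometric. There are finitely many $n$-cells for each $n$, so $\rho$ is totally bounded. Now (7) gives (2). $\square$

## 5 The classification

We now show that every successful family of learners forces this structure. The first lemma uses the Bunt–Motzkin theorem [15, Chapter 12]: if every point of $\mathbb R^n$ has a unique nearest point in a closed set $K$, then $K$ is convex.

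**Lemma 5.1.** *If $\mathcal F$ is trackable under the squared loss with labels in $[-B,B]$ for every $B\ge1$, then $\mathcal F$ is convex.*

*Proof.* Suppose not. Since $\mathcal F$ is closed, its restriction $K$ to some finite set $S$ is compact and not convex. Some $y\in\mathbb R^S$ therefore has two distinct nearest points $u,v\in K$. For $0<t\le1$, the unique nearest point to $y+t(u-y)$ is $u$, and the unique nearest point to $y+t(v-y)$ is $v$.

Fix $B>\max\{1,\|y\|_\infty\}$. For $z\in[-B,B]^S$, let $P_z$ draw $x$ uniformly from $S$ and a label in $\{-B,B\}$ with mean $z(x)$. The restriction of any risk minimizer is a nearest point to $z$.

Take $\epsilon<\|u-v\|_\infty/2$, $\alpha<1/|S|$ and $\delta=1/3$. A successful learner accepts all of $S$. Under $P_{y+t(u-y)}$ it is $\epsilon$-close to $u$ on $S$ with probability at least $2/3$. Under $P_{y+t(v-y)}$ the same holds for $v$. These two events are disjoint. But for fixed $m$, the total variation distance between the two sample distributions tends to zero with $t$, a contradiction. $\square$

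**Definition 5.2 (fan).** Let $\gamma\ge0$ and $\beta>0$. A *$(\gamma,\beta)$-fan of size $s$* consists of distinct points $x_1,\dots,x_s$, numbers $y_1,\dots,y_s\in[0,1]$, and functions $f_i^+,f_i^-\in\mathcal F$ such that
$$|f_i^\pm(x_j)-y_j|\le\gamma\quad(j\ne i),\qquad f_i^+(x_i)-f_i^-(x_i)\ge2\gamma+\beta .$$

The second condition forces $\gamma<1/2$.

**Lemma 5.3.** *Fix $\beta>0$.*

1. *If $\mathcal F$ has $(\gamma,\beta)$-fans of every size, then it is not trackable under $\ell_\gamma$ with labels in $[-2,2]$, and it does not have small ensembles.*
2. *If it has such fans for all sufficiently small $\gamma>0$, then it is not trackable under the squared loss with labels in $[0,1]$.*

*Proof.* For part 1, suppose that a learner succeeds with $m$ examples for $\epsilon=\beta/3$, $\alpha=1/2$ and $\delta=1/8$. Take a fan of size $s=11m$. Let $P_0$ be uniform on the pairs $(x_j,y_j)$. Obtain $P_i^\pm$ from $P_0$ by changing the label of $x_i$ to $f_i^\pm(x_i)\pm\gamma$.

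The function $f_i^\pm$ has zero risk under $P_i^\pm$. Hence every minimizer under $P_i^+$ has $f^*(x_i)\ge f_i^+(x_i)$, and every minimizer under $P_i^-$ has $f^*(x_i)\le f_i^-(x_i)$.

Let $t_i$ be the midpoint of these two values. It is at distance at least $\gamma+\beta/2$ from each. The event $\{g(x_i)=1,\ h(x_i)\le t_i\}$ is therefore a failure under $P_i^+$. Likewise, $\{g(x_i)=1,\ h(x_i)\ge t_i\}$ is a failure under $P_i^-$.

The samples from $P_0$ and $P_i^\pm$ can be coupled to agree unless $x_i$ is drawn, which has probability at most $m/s$. Thus under $P_0$,
$$\Pr\{g(x_i)=1\}\le2\delta+\frac{2m}s=\frac14+\frac2{11}<\frac7{16}$$
for every $i$. This contradicts $\mathbf E\,\Phi\ge(1-\delta)(1-\alpha)=7/16$.

For ensembles, let $G$ consist of the functions of a fan of size $s$, and let $\mu$ be uniform on its points. If $G'\subseteq G$ has at most $N$ members, then $U_{G'}-L_{G'}\le2\gamma$ at all but at most $N$ points. On the other hand, $U_G-L_G\ge2\gamma+\beta$ at every point of the fan. So no $N$ works for $\epsilon=\beta/3$, $\alpha=1/2$ and all $s$.

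For part 2, choose $\epsilon,\alpha,\delta,m,s$ as before, and then choose $\gamma$ with $\gamma\sqrt s<\beta/6$. This time let the label of $x_i$ under $P_i^\pm$ be $f_i^\pm(x_i)$. The function $f_i^\pm$ has squared risk at most $\gamma^2$. So every minimizer is within $\gamma\sqrt s$ of $f_i^\pm(x_i)$ at $x_i$. Since $\gamma\sqrt s+\epsilon<\beta/2$, the same two events are failures, and the same contradiction follows. $\square$

It remains to find fans. Ramsey's theorem turns a large antichain into a family of downward steps and a family of upward steps. Either some step overshoots, or a mixture of the two families cancels everywhere except at one point.

Fix a tolerance $\theta$ and points $x_1,\dots,x_s$. Say that $f$ has *profile $(a,v,c)$ at $i$* if it is within $\theta$ of $a$ at every $x_j$ with $j<i$, within $\theta$ of $v$ at $x_i$, and within $\theta$ of $c$ at every $x_j$ with $j>i$.

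**Lemma 5.4.** *Let $\mathcal F$ be convex, let $w(\eta)=\infty$, and let $0<\theta\le\eta/96$. There are $a,c,v^+,v^-\in[0,1]$ with*
$$v^+-v^-\ge|a-c|+\eta/6 \tag{8}$$
*such that the following holds. For every $s$ there are distinct points $x_1,\dots,x_s$ and functions $f_i^\pm\in\mathcal F$ with profiles $(a,v^\pm,c)$ at $i$, for all $i\le s$.*

*If $\mathcal F$ is the closed convex hull of a set of $\{0,1\}$-valued functions, one can take $a=c$.*

*Proof.* Round values to the nearest point of a fixed finite $\theta$-net of $[0,1]$ containing 0 and 1. For each $s$ we will produce the four numbers from a finite set that does not depend on $s$. One choice then works for arbitrarily large $s$, and hence for all $s$.

Enumerate a large $\eta$-antichain as $z_0,z_1,\dots$. For $i<j$ choose $p_{ij},q_{ij}\in\mathcal F$ with
$$p_{ij}(z_i)-p_{ij}(z_j)>\eta,\qquad q_{ij}(z_j)-q_{ij}(z_i)>\eta .$$
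In the $\{0,1\}$-valued case, choose these among the generators. This is possible because the supremum defining $d$ is unchanged by taking the closed convex hull.

Apply Ramsey's theorem to pairs and to triples, and relabel. We obtain $z_0,\dots,z_{2s+2}$ such that the rounded values of $p_{ij}(z_k)$ and $q_{ij}(z_k)$ depend only on the position of $k$ relative to $i$ and $j$. Write $a_1,\dots,a_5$ for the rounded values of $p_{ij}(z_k)$ in the five cases
$$k<i,\qquad k=i,\qquad i<k<j,\qquad k=j,\qquad k>j .$$
Since $a_2-a_4>\eta-2\theta$, either $a_2-a_3\ge\eta/3$ or $a_3-a_4\ge\eta/3$.

Put $x_l=z_{2l}$ for $1\le l\le s$. In the first case, let $(a,b,c)=(a_1,a_2,a_3)$ and consider $p_{i,2s+2}$ for $i=2l+1,\,2l,\,2l-1$. In the second case, let $(a,b,c)=(a_3,a_4,a_5)$ and consider $p_{0,j}$ for $j=2l+1,\,2l,\,2l-1$. In both cases the three profiles
$$(a,a,c),\qquad(a,b,c),\qquad(a,c,c)$$
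occur at every $l$, and $\max\{a-b,\ b-c\}\ge\eta/3$.

On the same points, the functions $q_{ij}$ give a triple $(a',b',c')$ with the three corresponding profiles, and with $\max\{b'-a',\ c'-b'\}\ge\eta/3$.

Suppose first that $b$ is at distance at least $\eta/6$ from the interval between $a$ and $c$. Then $v^+=\max\{a,b,c\}$ and $v^-=\min\{a,b,c\}$ satisfy (8). If $a,b,c\in\{0,1\}$, this case forces $a=c$. The same argument applies if the primed triple has this property.

Otherwise, $a-c>\eta/6$. Indeed, $b-c\ge\eta/3$ gives $\max\{a,c\}>c+\eta/6$, while $a-b\ge\eta/3$ gives $\min\{a,c\}<a-\eta/6$. Similarly, $c'-a'>\eta/6$. Choose $\lambda\in(0,1)$ with $\lambda(a-c)=(1-\lambda)(c'-a')$, and put
$$t=\lambda a+(1-\lambda)a'=\lambda c+(1-\lambda)c'.$$
With weights $\lambda$ and $1-\lambda$, mix the profile $(a,a,c)$ with $(a',c',c')$, and the profile $(a,c,c)$ with $(a',a',c')$. By convexity, $\mathcal F$ contains functions with profiles $(t,v^+,t)$ and $(t,v^-,t)$ at every $l$, where
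$$v^+-v^-=\lambda(a-c)+(1-\lambda)(c'-a')>\eta/6 .$$
This is (8), with both outer values equal to $t$. $\square$

**Theorem 5.5 (classification).** *For a closed class $\mathcal F\subseteq[0,1]^{\mathcal X}$, the following are equivalent.*

- *(a) $\mathcal F$ is trackable under every loss.*
- *(b) $\mathcal F$ is trackable under $\ell_\gamma$ with labels in $[-B,B]$, for every $\gamma\in[0,\frac12)$ and every $B\ge1$.*
- *(c) $\mathcal F$ is convex and has finite width.*
- *(d) $\mathcal F$ is convex and Lipschitz–monotone.*
- *(e) $\mathcal F$ is convex and has small ensembles.*

*If $\mathcal F$ is convex and contains all constants in $[0,1]$, these conditions are also equivalent to trackability under the single loss $\ell_{\gamma_0}$ with labels in $[-2,2]$, for any one fixed $\gamma_0\in(0,\frac12)$.*

*Proof.* Theorem 4.4 shows that (c) and (d) are equivalent. Condition (c) implies (a) by Theorem 3.4, and implies (e) by Corollary 3.6. Clearly (a) implies (b).

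Assume (b) or (e). Then $\mathcal F$ is convex, by Lemma 5.1 in the first case. Suppose that $w(\eta)=\infty$ for some $\eta$. Apply Lemma 5.4 with $\theta=\eta/96$, and set
$$y_j=y=\frac{a+c}2,\qquad\gamma=\frac{|a-c|}2+\theta .$$
Then $|f_i^\pm(x_j)-y|\le\gamma$ for $j\neq i$, and
$$f_i^+(x_i)-f_i^-(x_i)\ge2\gamma+\eta/6-4\theta\ge2\gamma+\eta/12 .$$
So there are $(\gamma,\beta)$-fans of every size with $\beta=\eta/12$. By Lemma 5.3, this contradicts each of (b) and (e). Hence (c) holds.

For the last assertion, we convert these fans into fans with parameter $\gamma_0$. Define $t^\pm$ by
$$\lambda(y\pm\gamma)+(1-\lambda)t^\pm=\tfrac12\pm\gamma_0,$$
where $\lambda>0$ is small enough that $t^\pm\in[0,1]$ and $\lambda\gamma\le\gamma_0$.

For each $i$, either $f_i^+(x_i)\ge y+\gamma+\beta/2$ or $f_i^-(x_i)\le y-\gamma-\beta/2$. In the first case, use the pair consisting of $\lambda f_i^++(1-\lambda)t^+$ and the constant $\frac12-\gamma_0$. In the second case, use the constant $\frac12+\gamma_0$ and $\lambda f_i^-+(1-\lambda)t^-$. These pairs form a $(\gamma_0,\lambda\beta/2)$-fan with all $y_j=\frac12$, and Lemma 5.3 applies. $\square$

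**Remark 5.1.** The distributions compared in Lemmas 5.1 and 5.3 share a marginal, and the arguments constrain all their minimizers. The theorem is therefore unchanged if the learner is given the marginal and need only track one minimizer of its choice.

## 6 Selective least squares regression

For many classes, the squared loss alone already forces the structure. A class is *symmetric* if there is $f_0\in\mathcal F$ such that $2f_0-f\in\mathcal F$ for all $f\in\mathcal F$. It is a *lattice* if it is closed under pointwise maxima and minima of pairs. It is *closed under clipping* if it contains $\max\{f,t\}$ and $\min\{f,t\}$ whenever $f\in\mathcal F$ and $t\in[0,1]$.

**Theorem 6.1.** *Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be closed and convex. Suppose that it is symmetric, or a lattice, or closed under clipping, or the closed convex hull of a set of $\{0,1\}$-valued functions. Then $\mathcal F$ is trackable under the squared loss with labels in $[0,1]$ if and only if it is Lipschitz–monotone.*

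*Proof.* Sufficiency follows from Theorem 5.5. If $\mathcal F$ is not Lipschitz–monotone, then $w(\eta)=\infty$ for some $\eta$. By Lemma 5.3, it suffices to find $(\theta,\eta/24)$-fans of every size for each $0<\theta\le\eta/96$. Start from the functions $f_i^\pm$ of Lemma 5.4.

If the class is generated by $\{0,1\}$-valued functions, then $a=c$. These functions already form such a fan, with $y_j=a$.

If the class is symmetric, use $f_0\pm\frac12(f_i^+-f_i^-)$. These functions belong to $\mathcal F$ by symmetry and convexity. They are within $\theta$ of $y_j=f_0(x_j)$ at $x_j$ for $j\ne i$. At $x_i$ they differ by at least $\eta/6-2\theta\ge2\theta+\eta/24$.

In the remaining two cases, (8) gives $v^+\ge\max\{a,c\}+\eta/12$ or $v^-\le\min\{a,c\}-\eta/12$. Assume the former. The latter is handled by exchanging maxima and minima. Put $t=\max\{a,c\}$. If the class is closed under clipping, let $e$ be the constant $t$. If it is a lattice, let $e=\max\{f_1^+,f_s^+\}$.

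In either case $e\in\mathcal F$, and $e$ is within $\theta$ of $t$ on $x_2,\dots,x_{s-1}$. On these points use the pairs $\max\{f_i^+,e\}$ and $e$. Both are within $\theta$ of $t$ away from $x_i$. At $x_i$ they differ by at least $\eta/12-2\theta\ge2\theta+\eta/24$. $\square$

The theorem settles several standard cases.

*Norm balls.* A closed, convex, symmetric class is trackable under the squared loss exactly when it is totally bounded in the supremum norm. To see this, let $\rho_0(x,x')=\sup_{f\in\mathcal F-f_0}|f(x)-f(x')|$. Symmetry gives $d(x,x')\ge\rho_0(x,x')-|f_0(x)-f_0(x')|$. Since $f_0$ is bounded, finite width makes $\rho_0$ totally bounded, and the Arzelà–Ascoli theorem applies to $\mathcal F-f_0$. Conversely, a class that is totally bounded in the supremum norm satisfies (2) for any order, with the totally bounded pseudometric $\sup_f|f(x)-f(x')|$.

*Averages of classifiers.* For the closed convex hull of a binary class, $d$ takes only the values 0 and 1. The hull is therefore trackable exactly when the domain splits into finitely many linearly ordered sets, on each of which every classifier is nondecreasing. Averages of decision stumps on $[0,1]^2$ already fail.

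*Shape constraints.* The $[0,1]$-valued functions on a cube that are nondecreasing in one variable and 1-Lipschitz in the others form a trackable class. Isotonic regression in two variables is not trackable. That class is a lattice, and the antidiagonal is an infinite antichain.

Some hypothesis is needed in Theorem 6.1. The reason is the overshooting step that appeared in Lemma 5.4.

**Proposition 6.2.** *There is a closed convex class that is trackable under the squared loss with bounded labels but is not Lipschitz–monotone.*

*Proof.* Let $\mathcal X=\{1,2,\dots\}$. For a nonnegative sequence $p$ with sum at most 1, put $N_p(x)=\sum_{j\le x}p_j$ and
$$f_p(x)=\tfrac12\big(N_p(x)+p_x\big)=N_p(x)-\tfrac12N_p(x-1).$$
These functions form a closed convex class. A unit mass at $i$ gives the values $0$, $1$ and $\frac12$ before, at and after $i$. Thus $d(i,j)\ge\frac12$ for all $i\ne j$, and the width is infinite.

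Each $f_p$ is a difference of two bounded nondecreasing functions. The proof of Lemma 3.3, applied to the monotone class, shows that the Rademacher complexity tends to zero uniformly over distributions.

Run Strategy 1 with the resulting risk bound. With probability at least $1-\delta$, the set $G$ contains every minimizer. By (4), it then has $L_2(\mu)$-diameter at most some $r$ that tends to zero with $m$. It remains to show that $A=\{U_G-L_G>\epsilon\}$ has mass at most $\alpha$ once $r$ is small in terms of $\epsilon$ and $\alpha$.

Suppose that $\mu(A)>\alpha$. Each point of $A$ has mass at most $r^2/\epsilon^2$. Fix an integer $T>3/\epsilon$ and put $b=\alpha/(6T)$. For small $r$, the set $A$ contains $3T$ consecutive blocks, each of mass at least $b$.

Fix $f_q\in G$, and group the blocks into $T$ consecutive triples. On one triple $A_1<A_2<A_3$, the values of $N_q$ lie in an interval $I$ of length $1/T$.

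Let $f_p\in G$. On each block, the $\mu$-averages of $N_p$ and $2f_p$ differ by at most $r^2/(\epsilon^2b)$, and the same holds for $q$. The averages of $2f_p$ and $2f_q$ differ by at most $2r/\sqrt b$. So the averages of $N_p$ on $A_1$ and on $A_3$ are within
$$\xi=\frac{2r^2}{\epsilon^2b}+\frac{2r}{\sqrt b}$$
of $I$.

For $x\in A_2$, both $N_p(x-1)$ and $N_p(x)$ lie between these two averages. Hence $U_G(x)-L_G(x)\le\frac32(1/T+2\xi)$. For small $r$ this is less than $\epsilon$, contradicting $x\in A$. $\square$

## 7 Concluding remarks

For closed bounded classes, distribution-free tracking under all convex Lipschitz losses is possible exactly for convex classes that are equicontinuous apart from one monotone coordinate. Whenever it is possible, the low-error strategy of [1] achieves it, in the form of Strategy 1. For any other class, every learner fails under some squared insensitive loss, unless the distribution is restricted or the target accuracy is relaxed.

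Two questions remain open here. The first is to describe all classes that are trackable under the squared loss alone. By Proposition 6.2, such a description must allow overshoots. The second is whether the factorial bound in Theorem 4.2 can be made polynomial. The coverage bound (3) does not depend on this, since it uses the width directly.
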